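# Trading Horizon for Memory: The Worst-Case Price of Compounding Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial observation, a directly trained $H$-step predictor has less bias than the rollout of a single-step model. We determine how large this advantage can be, and whether multi-step training is needed to obtain it, for arbitrary stationary processes with white inputs. Our main result is that compounding error is summable over memory lengths. The excess loss of the single-step rollout over the direct predictor with the same memory, added over all memory lengths, is at most $H-1$ times the loss of the memory-one direct predictor. Hence some single-step model with memory at most $P$ comes within a factor $1+(H-1)/P$ of that predictor, whatever the dimension and time constants of the system. No method restricted to the same data windows can guarantee a factor below $H/P$. If the memory $p$ is prescribed in advance, the worst-case factor is instead $\Theta(\min\{H,\lceil H/p\rceil^2\})$. We also show that a single-step model trained with a multi-step loss achieves a horizon-free factor when there are no inputs, but can lose a factor $\Theta(H)$ when there are. We give consequences for planning, nonlinear sequence models, and learning from finite data.

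## I. Introduction

A model fitted to predict one step ahead can forecast poorly once it is fed its own outputs. The usual remedy is to put the horizon into the training problem, either by fitting a separate predictor for each future step or by penalizing the error of the whole rollout.

Somalwar, Lee, Pappas and Matni [1] gave this practice a theoretical basis for linear systems. They showed that single-step fitting is more efficient when the state is observed, and that direct multi-step fitting has smaller bias when it is not. Their comparison gives both predictors only the current observation, and it does not bound the gap between them.

A designer can also give the single-step model more past observations. This certainly helps once the window is long enough to emulate the Kalman filter, but that length depends on the unknown system and can be arbitrarily large. We show that the memory needed to control compounding error is set by the horizon alone. This holds even when the model remains badly misspecified, and we determine the optimal rate at which memory can replace multi-step training.

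### A. Related Work

*a) Multi-step Identification:* The closest works are [1] and its extension [2], which adds the single-step model trained with a multi-step loss. Both give system-specific formulas for the bias at memory one. In time series analysis, Bhansali [3] studies asymptotically efficient order selection for multi-step prediction. Marcellino et al. [4] find empirically that iterated forecasts tend to beat direct ones when long lags are allowed. The two methods estimate the same impulse responses when lags are unrestricted [5], and the worst-case bias of the iterated method is known under local misspecification [6].

It is classical that the direct predictor can be recovered by increasing the model order at each step of a rollout (see [7, Sec. 4.2]). Our rollouts instead use one time-invariant model, and our misspecification is unrestricted. To our knowledge, the tradeoff between memory and horizon has not been determined in this setting.

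*b) Learned Sequence Models:* Rohatgi et al. [9] prove that next-token training over a fixed misspecified class has approximation factor $\Omega(H)$ in squared Hellinger distance. They obtain $\lceil H/K\rceil$ by learning chunks of tokens. We keep the one-step objective and vary the context length. Wang et al. [10] give an example in which a short window repairs a one-step model because it recovers the state. Our bounds do not require state recovery.

Several of our tools come from elsewhere. The nonexpansiveness of projected stationary dynamics underlies the analysis of temporal-difference learning [11], and telescoping over window lengths appears in [12]. Rotating a vector by many projections is a familiar device [13]. The averaging argument in Theorem 6 is inspired by stability theorems for approximate group representations [14].

### B. Contributions

- We prove that compounding error is summable over memory lengths (Theorem 2). The resulting factor is within an additive constant of the best possible among all methods that use the same windows. A staggered choice of memories is exactly optimal when $P$ divides $H$ (Theorem 3).
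- We find the worst case for a prescribed memory $p$. Its order does not improve until $p$ exceeds $\sqrt H$ (Theorem 5).
- We bound the bias of a single-step model trained with a multi-step loss. Without inputs, its ratio to the direct loss is bounded independently of horizon and dimension. With inputs, the ratio can be of order $H$ (Theorem 6).
- Without inputs, we show that the main guarantee holds with a sample size nearly linear in the horizon plus the mixing time (Theorem 7).

**Notation:** $\|\cdot\|$ is the Euclidean, operator or $L^2$ norm, according to its argument, and $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm. The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide only absolute constants. All proofs are in the appendix.

## II. Problem Formulation

The motivating example is the steady state of the system studied in [1],
$$
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+D_vv_t, \tag{1}
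$$
where $A$ is stable, $y_t\in\mathbb R^d$, and $u_t,w_t,v_t$ are independent standard Gaussian sequences. Unless stated otherwise, we need only the following.

**Assumption 1.** The process $(y_t,u_t)_{t\in\mathbb Z}$ is centered and covariance stationary. The input $u_t$ is uncorrelated with $y_s$ for $s\le t$ and with $u_s$ for $s<t$. Inputs may be absent.

A forecast made at time $t$ may use the future inputs $u_{t:t+H-1}$. Its loss is
$$
L=\mathbf E\|y_{t+1:t+H}-\hat y_{t+1:t+H}\|^2. \tag{2}
$$
Until Section V, all fits are at the population level, so that (2) is the irreducible error.

### A. Single-step Predictors

Let $\phi_t^p=(y_{t-p+1:t},u_{t-p+1:t})$. The single-step model with memory $p$ is a matrix $G_p$ minimizing $\mathbf E\|y_{t+1}-G_p\phi_t^p\|^2$. It is rolled out by substituting forecasts for the outputs not yet observed. Let $S_p(h)$ be its mean squared error at step $h$, and set
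$$
L_p^{SS}=\sum_{h=1}^H S_p(h).
$$
Lemma A.1 shows that these quantities do not depend on the choice of minimizer.

### B. Multi-step Predictors

Let $D_p(h)$ be the least mean squared error of a linear prediction of $y_{t+h}$ from $(y_{t-p+1:t},u_{t-p+1:t+h-1})$. By Assumption 1, later inputs do not help. The direct predictor with memory $p$ has loss
$$
L_p^{MS}=\sum_{h=1}^H D_p(h).
$$
Clearly $D_{p+1}(h)\le D_p(h)\le S_p(h)$. The two biases compared in [1] are $L_1^{SS}$ and $L_1^{MS}$.

### C. Intermediate Formulation

Let $L^I$ be the infimum of (2) over rollouts of memory-one models $\hat y_{t+1}=G_yy_t+G_uu_t$. This is the bias of a single-step model trained with the multi-step loss. It satisfies $L_1^{MS}\le L^I\le L_1^{SS}$.

## III. Variable-Memory Setting

We call $S_p(h)-D_p(h)$ the compounding error. It is the part of the rollout error that a predictor with the same information could avoid. Our starting point is that it is bounded by the value of one additional past sample.

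**Proposition 1.** For all $p,h\ge1$,
$$
S_p(h)-D_p(h)\le\sum_{j=1}^{h-1}\big[D_p(j)-D_{p+1}(j)\big]. \tag{3}
$$

The right side does not involve the distance to the optimal infinite-memory filter, and it telescopes in $p$. This yields our main result.

**Theorem 2.** Under Assumption 1, the following hold for all $H,P,q\ge1$.

(a) Compounding error is summable over memory lengths:
$$
\sum_{p=q}^{\infty}\big(L_p^{SS}-L_p^{MS}\big)\le(H-1)\,L_q^{MS}.
$$

(b) The single-step models with memories $q,\dots,q+P-1$ satisfy
$$
\frac1P\sum_{p=q}^{q+P-1}L_p^{SS}\le\Big(1+\frac{H-1}{P}\Big)L_q^{MS}.
$$

(c) Define the *staggered* predictor to forecast step $h$ by rolling out the single-step model with memory $q+((H-h)\bmod P)$. Its loss is at most $\lceil H/P\rceil\,L_q^{MS}$.

The bound in (b) holds for the best of the $P$ models, and in expectation for a randomly chosen one. By convexity it also holds for the average of their forecasts. The last two options, like the staggered predictor, never evaluate a multi-step loss. They depend only on the covariance of $q+P$ consecutive samples. The next result shows that no other use of such windows has a better worst case than $H/P$.

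**Theorem 3.** Let $P\le H$ and $n=q+P$. Consider the two scalar systems $y_t=\pm u_{t-n}$, which have the form (1).

(a) Both have $L_q^{MS}=P$, and $L_p^{SS}=H$ for every $p<n$.

(b) Any $n$ consecutive samples of $(y_t,u_t)$ have the same law under both systems. Every predictor based on $(y_{t-n+1:t},u_{t-n+1:t+H-1})$, possibly nonlinear or randomized, has loss at least $H$ on one of them.

A learner given only the law of these windows must treat both systems alike. Its worst-case factor is therefore at least $H/P$, whatever its loss function and model class. When $P$ divides $H$, Theorem 2(c) attains this value. Thus a pure delay is a worst case among all stationary processes.

Theorem 2 also controls decisions made with the model. Suppose (1) is in steady state at time $t$. We then choose $u=u_{t:t+H-1}$ to minimize $\mathbf E[\|y_{t+1:t+H}\|^2+r(u)]$. The cost $r\ge0$ is closed, proper and strongly convex, so it may encode input constraints. Let $J_p^\star$ be the optimal cost among all plans based on $(y_{t-p+1:t},u_{t-p+1:t-1})$. Let $J_p^{SS}$ be the true cost of the plan that is optimal for the rollout of $G_p$.

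**Corollary 4.** For every system (1),
$$
\sum_{p=H}^\infty\big(J_p^{SS}-J_p^\star\big)\le(H-1)L_H^{MS}.
$$

**Remark (nonlinear models).** Let $(y_t,u_t)$ be strictly stationary with values in standard Borel spaces, and let $u_t$ be independent of $(y_{\le t},u_{<t})$. Take the memory-$p$ model to be the conditional law of $y_{t+1}$ given $\phi_t^p$, which is the population optimum of next-token training. Forecast a square-integrable statistic of $y_{t+h}$ by its mean over sampled rollouts, and take the direct predictor to be its conditional expectation. Then Proposition 1 and Theorem 2 hold unchanged, as shown after Lemma A.1.

### A. Comparison

Taking $P=q=1$ in Theorems 2 and 3 shows that the worst-case ratio $L_1^{SS}/L_1^{MS}$ is exactly $H$. The advantage identified in [1] can therefore be large, but it cannot persist across memory lengths. For every process, at most $(H-1)/\varepsilon$ values of $p$ have $L_p^{SS}-L_p^{MS}>\varepsilon L_1^{MS}$. With memory at most $H$, some single-step model has loss at most $2L_1^{MS}$, and the staggered predictor has loss at most $L_1^{MS}$.

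The order $H/P$ is unavoidable for single-step fits even with a scalar output and no input.

**Example 1.** Let $P\le H/4$ and $a=1-1/H$. The sequence $a^{\min\{|k|,P\}}$ is nonnegative, nonincreasing and convex for $k\ge0$, so it is an autocovariance by Pólya's criterion. Every single-step model with $p\le P$ equals $\hat y_{t+1}=ay_t$. For $h\ge H/2$,
$$
S_p(h)\ge(a^P-a^h)^2\ge(3/4-e^{-1/2})^2\ge1/50.
$$
Since $L_1^{MS}\le H(1-a^{2P})\le2P$, we have $L_p^{SS}/L_1^{MS}\ge H/(200P)$.

## IV. Fixed-Memory Setting

We next ask whether the memory must be allowed to vary. Let $R(H,p)$ be the supremum of $L_p^{SS}/L_1^{MS}$ over processes satisfying Assumption 1 with $L_1^{MS}>0$.

**Theorem 5.** For all $H,p\ge1$,
$$
\min\{H,\lceil H/p\rceil^2\}\ \lesssim\ R(H,p)\ \le\ \min\{H,4\lceil H/p\rceil^2\}.
$$
The lower bound holds for moving-average processes without inputs.

The other way to improve a single-step model is to keep memory one and change the loss. The experiments of [1] found that this nearly matches the direct predictor on one system without inputs. The next theorem shows that a constant-factor version of this observation holds in general, and that it fails with inputs.

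**Theorem 6.** (a) Suppose there are no inputs, and let $\kappa$ be the condition number of $\mathbf E y_ty_t^\top\succ0$. For every $H$ and $d$,
$$
L^I\le10^3\,\kappa\,L_1^{MS}.
$$

(b) For the scalar system $y_t=u_{t-2}$, we have $L^I\ge\frac23(H-2)L_1^{MS}$.

We have $\kappa=1$ for scalar or whitened outputs. In that case, the powers of one $d\times d$ matrix predict within a universal factor of $H$ unrelated matrices. We have not optimized the constant.

### A. Comparison

The table collects the worst-case ratios to $L_1^{MS}$, for $P\le H$.

| Predictor | Worst-case ratio |
|---|---|
| Single-step loss, memory one | $H$ |
| Single-step loss, prescribed memory $p$ | $\Theta(\min\{H,\lceil H/p\rceil^2\})$ |
| Single-step loss, best or random memory $\le P$ | between $H/P$ and $1+(H-1)/P$ |
| Single-step loss, staggered memories $\le P$ | between $H/P$ and $\lceil H/P\rceil$ |
| Multi-step loss, memory one, whitened outputs, no inputs | $\Theta(1)$ |
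| Multi-step loss, memory one, with inputs | $\Theta(H)$ |

Using the longest affordable memory is not the most robust choice. With a budget $P\approx\sqrt H$, the model with memory $P$ can still lose a factor of order $H$. Averaging it with the shorter models reduces the worst case to order $\sqrt H$.

## V. Finite-Sample Setting

A longer memory adds parameters, whose estimation errors might themselves compound. As in the misspecified analysis of [1], we now consider (1) with $B=0$. Assume that the stationary state covariance $\Sigma_x$ is positive definite, and define
$$
t_{\rm mix}=\sum_{k\ge0}\|\Sigma_x^{-1/2}A^k\Sigma_x^{1/2}\|.
$$
Let $\hat L_p$ be the loss (2), on an independent trajectory, of the memory-$p$ model fitted to steady-state data by single-step least squares.

**Theorem 7.** Let $P\le H$ and $\varepsilon,\delta\in(0,1/2)$. There is an absolute constant $c_0$ such that, with probability at least $1-\delta$,
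$$
\frac1P\sum_{p=1}^P\hat L_p\le(1+\varepsilon)\Big(1+\frac{H-1}P\Big)L_1^{MS}
$$
in each of the following cases.

(a) The data are one trajectory $y_{1-P:N}$, the squared residual at time $t\in\{1,\dots,N\}$ has weight proportional to $\min\{t,N+1-t\}$, and
$$
N\ge c_0\,\varepsilon^{-2}(H+t_{\rm mix})\,d\,\log^2(Nd/\delta).
$$

(b) The data and sample size are as in (a), the weights are equal, and also $N\ge c_0\varepsilon^{-1}H^2d$.

(c) The data are $K\ge c_0\varepsilon^{-2}(Hd+\log(1/\delta))$ independent trajectories $y_{1-P:H}$, pooled with equal weights.

Case (c) does not depend on the dynamics at all. For comparison with case (a), take the fully observed system with $A=(1-1/H)I$, for which $t_{\rm mix}=H$. The variance formula of [1] gives the direct predictor a relative excess loss of order $Hd/N$. At fixed accuracy, the requirement in (a) has the same order, up to logarithms.

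## VI. Conclusion

Under partial observation, direct multi-step prediction can improve on a memory-one single-step model by a factor of $H$, and by no more. Single-step fits with memories up to $P$ reduce this factor to essentially $H/P$, which is optimal for the windows they use. A multi-step loss removes the dependence on $H$ without extra memory when there are no inputs, but not in general.

Three questions remain open. Corollary 4 concerns one planning horizon and does not give stability under repeated replanning. Theorem 7 does not cover inputs. Finally, we do not know whether the factor $\kappa$ in Theorem 6 is necessary.

## Appendix

We fix the target time at $0$ and move the forecast origin backwards. Let $f$ be one coordinate of $y_0$. For $h\ge0$, let $W_{h,p}\subset L^2$ be the span of the coordinates of $y_{-h-p+1:-h}$ and $u_{-h-p+1:-1}$. Let $\Pi_{h,p}$ be the orthogonal projection onto $W_{h,p}$. By inspection,
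$$
W_{h-1,p}+W_{h,p}\subseteq W_{h-1,p+1},\qquad W_{i,1}\subseteq W_{j,p}\quad(j\le i<j+p). \tag{4}
$$
Let $m_h\in W_{h,p}$ be the memory-$p$ rollout forecast of $f$ issued at time $-h$, with $m_0=f$. By stationarity, summing over the coordinates $f$ gives
$$
S_p(h)=\sum_f\|f-m_h\|^2,\qquad D_p(h)=\sum_f\|f-\Pi_{h,p}f\|^2.
$$
Both quantities vanish at $h=0$.

**Lemma A.1.** For $h\ge1$, $m_h=\Pi_{h,p}m_{h-1}$.

*Proof.* The forecast $m_h$ is obtained from $m_{h-1}$ by replacing $y_{-h+1}$ with $G_p\phi^p_{-h}$. Thus $m_{h-1}-m_h$ is a linear combination of the coordinates of $y_{-h+1}-G_p\phi_{-h}^p$. This residual is orthogonal to $\phi^p_{-h}$ by the normal equations, and to $u_{-h+1:-1}$ by Assumption 1. These variables span $W_{h,p}$, which contains $m_h$. ∎

For the nonlinear models of Section III, let $f$ be the statistic of $y_0$ being forecast. Let $W_{h,p}$ consist of all square-integrable functions of the same variables as before. Then (4) still holds. The forecast $m_h$ integrates $y_{-h+1}$ out of $m_{h-1}$ against its conditional law given $\phi^p_{-h}$. By independence, conditioning also on $u_{-h+1:-1}$ does not change that law, so Lemma A.1 holds too. The next two proofs use nothing else.

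### A. Proof of Proposition 1

Let $g=\Pi_{h-1,p+1}f$. By (4), $m_{h-1}\in W_{h-1,p+1}$, and so
$$
\|f-m_{h-1}\|^2=\|f-g\|^2+\|g-m_{h-1}\|^2.
$$
Also by (4), $\Pi_{h,p}f=\Pi_{h,p}g$. Lemma A.1 then gives
$$
\|f-m_h\|^2=\|f-\Pi_{h,p}f\|^2+\|\Pi_{h,p}(g-m_{h-1})\|^2.
$$
Projections do not increase norms. Hence
$$
\|f-m_h\|^2-\|f-\Pi_{h,p}f\|^2\le\|f-m_{h-1}\|^2-\|f-\Pi_{h-1,p+1}f\|^2. \tag{5}
$$
Summing over $f$ gives $S_p(h)-D_p(h)\le S_p(h-1)-D_{p+1}(h-1)$. Induction on $h$ proves (3). ∎

### B. Proof of Theorem 2

The right side of (3) is zero for $h=1$ and is at most $L_p^{MS}-L_{p+1}^{MS}$ for $2\le h\le H$. Therefore
$$
L_p^{SS}-L_p^{MS}\le(H-1)\big(L_p^{MS}-L_{p+1}^{MS}\big).
$$
Summing over $p\ge q$ proves (a). Part (b) follows because the terms in (a) are nonnegative and $L_p^{MS}\le L_q^{MS}$ for $p\ge q$.

For (c), let $M_p(n)=\sum_{j=1}^nD_p(j)$. Then (3) reads
$$
S_p(h)\le M_p(h)-M_{p+1}(h-1).
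$$
Split $\{1,\dots,H\}$ into $\lceil H/P\rceil$ blocks ending at $H,H-P,H-2P,\dots$. The block ending at $n$ has length $b=\min\{P,n\}$. Its contribution to the staggered loss telescopes:
$$
\sum_{i=0}^{b-1}S_{q+i}(n-i)\le M_q(n)-M_{q+b}(n-b)\le L_q^{MS}.
$$
Adding the blocks proves (c). ∎

### C. Proof of Theorem 3

The target $y_{t+h}=\pm u_{t+h-n}$ is, up to sign, one of the regressors of the memory-$q$ direct predictor if $h>P$. Otherwise it is independent of them. Hence $L_q^{MS}=P$. For $p<n$, $y_{t+1}$ is independent of $\phi_t^p$, so $G_p=0$ and $L_p^{SS}=H$.

Under either sign, $Z=(y_{t-n+1:t},u_{t-n+1:t+H-1})$ is a standard Gaussian vector. In particular, the window laws agree. The target is $\pm Z'$, where $Z'=u_{t-n+1:t-n+H}$ is a subvector of $Z$. For any predictor $F$, the two losses add up to
$$
\mathbf E\|Z'-F(Z)\|^2+\mathbf E\|Z'+F(Z)\|^2\ge2\,\mathbf E\|Z'\|^2=2H.
$$
At least one of them is therefore at least $H$. ∎

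### D. Proof of Corollary 4

Write $y_{t+1:t+H}=\xi+\mathcal Tu$, where $\mathcal T$ contains the true Markov parameters and $\xi$ is the free response, including noise. Let $\mu$ be the conditional mean of $\xi$ given the planner's information. By Gaussianity, the direct forecast is $\mu+\mathcal Tu$. The optimal plan $u^\star$ minimizes $\psi(u)=\|\mu+\mathcal Tu\|^2+r(u)$.

Fix $p\ge H$. For $1\le j\le h\le H$, the difference $m_{j-1}-m_j$ is orthogonal to $W_{j,p}$, which contains $u_{-h:-1}$. Hence $f-m_h$ is orthogonal to $u_{-h:-1}$. The training inputs are white and independent of the past and of the noise. The rollout therefore has the correct input coefficients, a classical matching property [8]. Its forecast has the form $\hat\mu+\mathcal Tu$, and by Pythagoras,
$$
\mathbf E\|\mu-\hat\mu\|^2=L_p^{SS}-L_p^{MS}.
$$

Let $\hat u$ minimize $\hat\psi(u)=\|\hat\mu+\mathcal Tu\|^2+r(u)$, and put $\Delta=\mathcal T(\hat u-u^\star)$. Optimality of $\hat u$ and convexity of $r$ give $\hat\psi(u^\star)\ge\hat\psi(\hat u)+\|\Delta\|^2$. Thus
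$$
\psi(\hat u)-\psi(u^\star)\le2\langle\mu-\hat\mu,\Delta\rangle-\|\Delta\|^2\le\|\mu-\hat\mu\|^2.
$$
Take expectations and apply Theorem 2(a) with $q=H$. ∎

### E. Proof of Theorem 5

*Upper bound.* Theorem 2(b) with $P=1$ and $q=p$ gives $L_p^{SS}\le HL_p^{MS}\le HL_1^{MS}$.

For the other bound, let $f_i=\Pi_{i,1}f$ and $i'=\max\{i-p,0\}$. By (4), $f_i$ is fixed by $\Pi_{j,p}$ for $i'<j\le i$. Hence $\|m_i-f_i\|\le\|m_{i'}-f_i\|$, and so
$$
\|f-m_i\|\le\|f-m_{i'}\|+2\|f-f_i\|.
$$
Iterating,
$$
\|f-m_h\|\le2\sum_{l\ge0:\ h-lp\ge1}\|f-f_{h-lp}\|.
$$
For $h\le H$, this sum has at most $\lceil H/p\rceil$ terms, and each index occurs for at most $\lceil H/p\rceil$ values of $h$. Cauchy–Schwarz gives $L_p^{SS}\le4\lceil H/p\rceil^2L_1^{MS}$.

*Lower bound.* Set $\ell=\max\{p,\lceil\sqrt H\rceil\}$ and $k=\lfloor H/(2\ell)\rfloor$. It suffices to show $R(H,p)\gtrsim(k+1)^2$. White noise gives $R(H,p)\ge1$, so assume $k\ge2$. Then $\ell\ge2k\ge4$. We first construct a drifting sequence of projections in the plane, and then realize it by a stationary process.

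Identify the plane with $\mathbb C$. Write each $h\ge1$ as $h=2\ell(b-1)+j$ with $1\le j\le2\ell$, and call $b$ its block. Define
$$
c_h=(-1)^b,\qquad s_h=e^{\mathrm i\pi\min\{j,\ell\}/\ell},\qquad\Lambda_h=c_h+\mathbb Rs_h.
$$
If $j\le\ell$, then $h,\dots,h+p-1$ lie in one block. If $j\ge\ell$, then $\Lambda_h$ is the real axis. In both cases,
$$
c_h,\dots,c_{h+p-1}\in\Lambda_h. \tag{6}
$$

Let $\mu_0=0$, and let $\mu_h$ be the point of $\Lambda_h$ nearest to $\mu_{h-1}$. Each of the first $\ell$ steps of a block multiplies $\mu-c_h$ by $e^{\mathrm i\pi/\ell}\cos(\pi/\ell)$. The remaining steps leave $\mu$ fixed. With $\rho=\cos^\ell(\pi/\ell)$, the value during the second half of block $b$ is therefore $(-1)^ba_b$, where
$$
a_0=0,\qquad a_b=1+\rho(1+a_{b-1}).
$$
Since $\cos x\ge e^{-x^2}$ on $[0,1]$ and $k\le\ell/2$, we have $a_b\ge b\rho^k\ge e^{-5}b$ for $b\le k$. As $H\le4\ell k$,
$$
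\sum_{h=1}^H|\mu_h|^2\ge e^{-10}\ell\sum_{b=1}^kb^2\gtrsim Hk^2. \tag{7}
$$

Now let $K=H+p-1$, and put $s_j=0$ for $j\le0$. Consider the real Euclidean space
$$
E=\mathbb R\oplus\mathbb C\oplus\operatorname{span}\{g_{2-p},\dots,g_K\},
$$
where the $g_j$ are orthonormal. Fix $\epsilon,\gamma,\nu>0$. For $1\le h\le K$, let $X_h$ be the matrix with the three rows
$$
(1,\epsilon c_h),\qquad g_h,\qquad g_{h-p+1}+\gamma\,(0,s_{h-p+1}).
$$
With independent standard Gaussian vectors $w_t\in E$, define
$$
y_t=\big(\langle(1,0),w_t\rangle,\ \nu X_1w_{t+1},\ \dots,\ \nu X_Kw_{t+K}\big).
$$

Let $f$ be the first coordinate of $y_0$. Each coordinate of $y$ involves a single $w_s$, so $W_{h,p}$ splits orthogonally over $s$. Only the summand belonging to $w_0$ affects $m_h$, and we identify it with a subspace of $E$. For $1\le h\le H$, it is spanned by the rows of $X_h,\dots,X_{h+p-1}$. By (6), it has the basis
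$$
(1,\epsilon c_h),\quad(0,s_h),\quad g_j\ \ (h\le j<h+p),\quad g_j+\gamma(0,s_j)\ \ (h-p<j<h).
$$
These vectors remain independent at $\gamma=0$, so the projections converge as $\gamma\to0$. On $\mathbb R\oplus\mathbb C$, the limit is the projection onto the span of $(1,\epsilon c_h)$ and $(0,s_h)$.

This projection maps $(1,\epsilon\mu_{h-1})$ to $(1,\epsilon\mu_h)+O(\epsilon^2)$. Indeed, $(1,\epsilon\mu_h)$ lies in the span, and the difference of the two points is orthogonal to $(0,s_h)$ and has inner product $O(\epsilon^2)$ with $(1,\epsilon c_h)$. Here $H$ and $p$ are fixed. Thus the rollout loss of $f$ tends to $\epsilon^2\sum_h|\mu_h|^2+O(\epsilon^3)$ as $\gamma\to0$, and it does not depend on $\nu$.

The memory-one direct predictor can use the row $(1,\epsilon c_h)$ for $f$ and predict zero for the other coordinates. Hence $L_1^{MS}\le\epsilon^2H+O(\nu^2)$. Also $L_1^{MS}>0$, because $X_Kw_{t+K}$ is independent of $y_{<t}$. Letting $\nu$, $\gamma$ and $\epsilon$ tend to zero in that order, (7) gives $R(H,p)\gtrsim k^2$. ∎

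### F. Proof of Theorem 6

(a) Both predictor classes are invariant under changes of output coordinates. The loss of any predictor lies between the smallest and largest eigenvalue of $\mathbf Ey_ty_t^\top$ times its whitened loss. It therefore suffices to treat $\mathbf Ey_ty_t^\top=I$.

Let $U$ be the forward time shift, an orthogonal operator on the real Hilbert space spanned by the process. Let $V$ be the span of the orthonormal coordinates of $y_0$, and let $\Pi$ project onto $V$. Memory-one models correspond to operators $G$ on $V$, extended by zero. The error of $G$ at step $h$ is $\|G^h-U^h\Pi\|_F^2$. Put
$$
\Pi_h=U^h\Pi U^{-h},\qquad\delta_h=\|\Pi_h-\Pi\|_F,\qquad s^2=\frac1H\sum_{h=1}^H\delta_h^2.
$$
Then $\delta_h^2=2d-2\operatorname{tr}(\Pi\Pi_h)=2D_1(h)$, so $Hs^2=2L_1^{MS}$.

*Step 1: averaging.* The triangle inequality gives $\delta_H\le\delta_h+\delta_{H-h}$. Averaging over $1\le h\le H$ yields $\delta_H\le2s$. Hence $X=\frac1H\sum_{h=1}^H\Pi_h$ satisfies
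$$
\|X-\Pi\|_F\le s,\qquad\|UXU^{-1}-X\|_F=\delta_H/H\le2s/H.
$$
Let $\varphi(x)=\max\{2x-1,0\}$ and $Y=\varphi(X)$. For finite-rank self-adjoint operators, expansion in the two eigenbases gives $\|\varphi(X)-\varphi(X')\|_F\le2\|X-X'\|_F$. Since $\varphi(\Pi)=\Pi$,
$$
\|Y-\Pi\|_F\le2s,\qquad\|UY-YU\|_F\le4s/H.
$$

*Step 2: compression.* Let $Q$ be the spectral projection of $X$ for $(1/2,1]$. It minimizes $\|X-Q\|_F^2=\operatorname{tr}X^2+\operatorname{tr}Q(I-2X)$ among finite-rank orthogonal projections. Therefore
$$
\|Q-X\|_F\le s,\qquad\|Q-\Pi\|_F\le2s,\qquad\|Q-Y\|_F\le2\|Q-X\|_F\le2s.
$$
Let $T=QUQ$, a contraction. Since $QY=Y$, we have $TY-YU=Q(UY-YU)$. Telescoping gives $\|T^hY-YU^h\|_F\le4s$ for $1\le h\le H$. Now
$$
T^h-U^h\Pi=T^h(Q-Y)+(T^hY-YU^h)+(Y-\Pi)U^h+(\Pi U^h-U^h\Pi),
$$
and so
$$
\|T^h-U^h\Pi\|_F\le8s+\delta_h. \tag{8}
$$

*Step 3: reducing the dimension.* Let $d'=\operatorname{rank}Q$. If $d'\le d$, set $Q'=Q$. Otherwise, the real Schur form provides a $T$-invariant subspace of $\operatorname{ran}Q$ of dimension $d$ or $d-1$. Let $Q'$ project onto it. In this case,
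$$
\|Q-Q'\|_F^2\le d'-d+1\le2(d'-d)\le2\|Q-\Pi\|_F^2\le8s^2.
$$
In both cases $\operatorname{rank}Q'\le d$ and $\|Q'-\Pi\|_F\le5s$. The contraction $T'=TQ'$ satisfies $(T')^h=T^hQ'=Q'T^hQ'$, so $\|(T')^h-T^h\|_F\le3s$.

*Step 4: returning to $V$.* By the singular value decomposition, there are an orthonormal basis $(a_i)$ of $\operatorname{ran}Q'$ and orthonormal vectors $b_i\in V$ with $\Pi a_i=\sigma_ib_i$ and $0\le\sigma_i\le1$. The operator $J=\sum_ib_ia_i^*$ satisfies $J^*J=Q'$ and
$$
\|J-Q'\|_F^2=2\sum_i(1-\sigma_i)\le2\sum_i(1-\sigma_i^2)\le\|Q'-\Pi\|_F^2\le25s^2.
$$
The operator $G=JT'J^*$ acts on $V$, and $G^h=J(T')^hJ^*$. Hence $\|G^h-(T')^h\|_F\le10s$.

Together with (8) and Step 3, this gives $\|G^h-U^h\Pi\|_F\le21s+\delta_h$. By Minkowski's inequality,
$$
L^I\le22^2Hs^2=968\,L_1^{MS}.
$$

(b) Here $D_1(1)=1$ and $D_1(h)=0$ for $h\ge2$, so $L_1^{MS}=1$. Take any model $(G_y,G_u)=(g,b)$ and any $h\ge3$. Its forecast has coefficients $b,gb,g^2b$ on $u_{t+h-1},u_{t+h-2},u_{t+h-3}$, whose true coefficients are $0,1,0$. Its error at step $h$ is therefore at least
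$$
b^2+(1-gb)^2+g^4b^2\ge2(gb)^2+(1-gb)^2\ge2/3.
$$
Summing over $3\le h\le H$ proves the claim. ∎

### G. Proof of Theorem 7

We first bound the sample covariance of overlapping windows. The proof follows the self-bounding scheme of [15].

**Lemma A.2.** Let $z_t\in\mathbb R^m$ be a centered stationary Gaussian process with covariance $I$. Suppose $\mathbf Ez_tz_s^\top=\frac1{2\pi}\int e^{\mathrm i(t-s)\omega}F(\omega)\,d\omega$, where $F(\omega)\succeq0$ and $\operatorname{tr}F(\omega)\le\tau$. Let the weights $\alpha_1,\dots,\alpha_n\in[0,2/n]$ sum to one. If $r\ge\log(8nm)$ and $r^2\tau\le n$, then with probability at least $1-e^{-r}$,
$$
\Big\|\sum_t\alpha_tz_tz_t^\top-I\Big\|\lesssim r\sqrt{\tau/n}.
$$

*Proof.* Write $|X|_r=(\mathbf E\|X\|^r)^{1/r}$. Let $Z$ have columns $\sqrt{\alpha_t}z_t$, let $Z'$ be an independent copy, and put $a=|ZZ^\top-I|_r$. The matrices $(Z\pm Z')/\sqrt2$ are again independent copies of $Z$. With Jensen's inequality, this gives
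$$
a\le|ZZ^\top-Z'Z'^\top|_r\le2|ZZ'^\top|_r.
$$

A centered Gaussian $m\times m$ matrix $X$ satisfies $\Pr(\|X\|\ge x)\le2me^{-x^2/(2\sigma^2)}$, where $\sigma^2=\max\{\|\mathbf EXX^\top\|,\|\mathbf EX^\top X\|\}$ [16, Thm. 1.5]. Hence $|X|_r\lesssim\sigma\sqrt r$. We apply this to $X=ZZ'^\top$ conditionally on $Z'$.

The Toeplitz matrix $(\mathbf Ez_t^\top z_s)$ has norm at most $\tau$. Thus
$$
\|\mathbf E[X^\top X\mid Z']\|\le(2\tau/n)\|Z'Z'^\top\|.
$$
With $\zeta(\omega)=\sum_t\alpha_tz'_te^{\mathrm it\omega}$, we also have
$$
\mathbf E[XX^\top\mid Z']=\frac1{2\pi}\int\|\zeta(\omega)\|^2F(\omega)\,d\omega\preceq\sup_\omega\|\zeta(\omega)\|^2\,I.
$$
For each $\omega$, $\zeta(\omega)$ is Gaussian with $\mathbf E\|\zeta(\omega)\|^2\le2\tau/n$, so $|\zeta(\omega)|_r\lesssim\sqrt{r\tau/n}$. By Bernstein's inequality for trigonometric polynomials, the supremum of $\|\zeta\|$ is at most twice its maximum on $7n$ equally spaced points. Since $(7n)^{1/r}\le e$, the supremum obeys the same moment bound.

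Combining these estimates gives $a\lesssim r\sqrt{\tau/n}\,\sqrt{1+a}$, and hence $a\lesssim r\sqrt{\tau/n}$. Markov's inequality finishes the proof. ∎

*Step 1: empirical inner products.* Let $\mathcal F$ be the span of the coordinates of $y_{-2H:0}$. For $v\in\mathcal F$, let $v(t)$ be its shift by $t$, evaluated on the training trajectory. We extend that trajectory in both directions for the analysis only. With the training weights $\alpha_t$ normalized to sum to one, define
$$
\|v\|_j^2=\sum_t\alpha_t\,v(t+j-1)^2,\qquad0\le j\le H.
$$
In case (c), we also average over trajectories. Let $\eta=\varepsilon/20$ and $\beta=\eta/H$. We claim that with probability at least $1-\delta$, for all $v\in\mathcal F$ and all $j$ for which the terms are defined,
$$
\big|\|v\|_j^2-\|v\|^2\big|\le\eta\|v\|^2,\qquad\big|\|v\|_j^2-\|v\|_{j-1}^2\big|\le\beta\|v\|_{j-1}^2. \tag{9}
$$

Let $z_0$ list an orthonormal basis of $\mathcal F$, and let $z_t$ be its shift. Its dimension is at most $(2H+1)d$. Its spectral density has rank at most $d$, since $z$ is a linear filter of $y$. We always have $\|\mathbf Ez_kz_0^\top\|\le1$.

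For $k>2H$, write $z_k=Mx_{k-2H}+e$, where $e$ is independent of $(x_{k-2H},z_0)$. Then $\|M\Sigma_x^{1/2}\|\le1$ and $\|\Sigma_x^{-1/2}\mathbf Ex_1z_0^\top\|\le1$. Therefore
$$
\|\mathbf Ez_kz_0^\top\|=\|MA^{k-2H-1}\mathbf Ex_1z_0^\top\|\le\|\Sigma_x^{-1/2}A^{k-2H-1}\Sigma_x^{1/2}\|.
$$
Summing over $k$ bounds the norm of the spectral density. Thus Lemma A.2 applies with $\tau\lesssim d(H+t_{\rm mix})$. Take $r$ to be a constant multiple of $\log(Nd/\delta)$. A union bound over $j$ gives the first part of (9) in cases (a) and (b). We check the rest of (9) case by case.

In case (a), set $\alpha_0=\alpha_{N+1}=0$. Consecutive weights differ by at most $4/(N(N+1))$. Lemma A.2 with $N+1$ equal weights then bounds the second difference in (9) by $8\|v\|^2/N$.

In case (b), only two boundary terms differ. The difference is at most $\|v\|^2\max_t\|z_t\|^2/N$, where the maximum is over $2H$ times. By the $\chi^2$ tail bound, this maximum is $\lesssim Hd+\log(H/\delta)$ with probability at least $1-\delta/2$.

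In case (c), the standard covariance bound for independent Gaussian vectors makes the sample covariance of $z_t$ across trajectories $\eta/4$-close to $I$ at each of the $2H$ relevant times. This gives the first part of (9), and it bounds the second difference by $\eta\|v\|^2/(2H)$.

Since $\|v\|^2\le2\|v\|_{j-1}^2$, the claim follows in each case when $c_0$ is large enough.

*Step 2: telescoping.* Assume (9), and let $m_j\in\mathcal F$ now denote the forecasts of the fitted memory-$p$ model, with its coefficients held fixed. By the empirical normal equations, $m_j$ is the projection of $m_{j-1}$ onto $W_{j,p}$ in the norm $\|\cdot\|_j$. Hence (5), with $h=j$, holds in that norm. Define
$$
\tilde S_p(j)=\sum_f\|f-m_j\|_j^2,\qquad\tilde D_p(j)=\sum_f\min_{v\in W_{j,p}}\|f-v\|_j^2,\qquad\tilde M_p=\sum_{j=1}^H\tilde D_p(j).
$$
Let $e_j=\tilde S_p(j)-\tilde D_p(j)$, so that $e_1=0$. By (5) and (9),
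$$
\begin{aligned}
e_j&\le(1+\beta)\tilde S_p(j-1)-(1-\beta)\tilde D_{p+1}(j-1)\\
&\le(1+\beta)e_{j-1}+\tilde D_p(j-1)-\tilde D_{p+1}(j-1)+2\beta\tilde D_1(j-1).
\end{aligned}
$$
The differences $\tilde D_p-\tilde D_{p+1}$ are nonnegative. Therefore, for $2\le h\le H$,
$$
e_h\le\exp(\eta)\big(\tilde M_p-\tilde M_{p+1}+2\beta\tilde M_1\big).
$$
Sum over $h$, average over $p$, and use $\beta P\le\eta$ to obtain
$$
\frac1P\sum_{p=1}^P\sum_{h=1}^H\tilde S_p(h)\le\exp(3\eta)\Big(1+\frac{H-1}P\Big)\tilde M_1.
$$
Finally, (9) gives $\tilde M_1\le(1+\eta)L_1^{MS}$ and $(1-\eta)\hat L_p\le\sum_h\tilde S_p(h)$. Since $\exp(3\eta)(1+\eta)/(1-\eta)\le1+\varepsilon$, the theorem follows. ∎
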